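# On the Worst-Case Generalization of Meta-MinibatchProx and Reptile with Convex Losses: a Sharp Threshold in the Inner-Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal meta-learning adapts to each task with $Q$ inner gradient steps, and a recent analysis by Ding et al. concludes that increasing $Q$ improves its generalization. We determine the worst-case generalization error of Meta-MinibatchProx and Reptile over convex, Lipschitz, $L$-smooth losses, with no uniform bound on the dimension or on higher derivatives. The step sizes are constant, and the inner one is at most $1/(L+\lambda)$, where $\lambda$ is the proximal weight. There is an explicit critical outer step size, strictly decreasing in $Q$. At or below it, the error after $T$ outer steps on $m$ tasks with $n$ samples each is $\Theta(1/n+T/(mn))$. Above it, for $m\ge2$ and $T\gtrsim\log(2n)$, a further term of exact order $\min\{1,T/m\}\sqrt T$ appears, as for nonsmooth losses. For $\lambda>0$ and inner step $1/(L+\lambda)$, the largest outer step that is safe for all $Q$ is $1+\sqrt{\lambda/(L+\lambda)}$ times the one allowed by Ding et al., although exact proximal steps tolerate a factor $2$. Between these factors, the extra term is absent for small $Q$, appears at a critical $Q$, and then decays geometrically.

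## 1 Introduction

Meta-MinibatchProx [2] and Reptile [3] learn an initialization without second derivatives. Each outer step draws a task, takes $Q$ gradient steps on it, and moves the initialization in the direction of the result. Ding et al. [1] call $Q$ the number of *inner-levels* and use Meta-MinibatchProx as the model for their Proximal Descent Framework (PDF). For convex losses and an outer step size $\eta\le1/L_\lambda$, where $L_\lambda=\lambda L/(\lambda+L)$, their Theorem 4 states the generalization bound

$$
\mathcal O\Big(\frac{T}{mC^Q}+\frac1m\sqrt{F(w^0)-\min F+T}\Big),\qquad C>1. \tag{1}
$$

Here $F$ is the population meta-objective, and the first term is the price of solving the inner problem inexactly. The bound suggests two improvements. One could try to remove that price, or to extend the step size to $2/L_\lambda$, the usual stability range for an $L_\lambda$-smooth convex objective [5]. Both lead to the same question: ***for which $Q$ and $\eta$ does an inexact inner-process harm generalization, and by how much?***

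**Table 1:** Worst-case generalization error for $\lambda>0$ and inner step $1/(L+\lambda)$. The index $Q_0$ is defined in Theorem 3. The last row assumes $m\ge2$ and $T\gtrsim\log(2n)$.

| Outer step size | Inner-levels | Order of the error |
|---|---|---|
| $\eta L_\lambda\le1+\sqrt{\lambda/(L+\lambda)}$ | every $Q$ | $\frac1n+\frac T{mn}$ |
| $1+\sqrt{\lambda/(L+\lambda)}<\eta L_\lambda\le2$ | $Q<Q_0$, or exact proximal steps | $\frac1n+\frac T{mn}$ |
| $1+\sqrt{\lambda/(L+\lambda)}<\eta L_\lambda\le2$ | $Q_0\le Q<\infty$ | $\frac1n+\frac T{mn}+e^{-\Theta(Q)}\min\{1,\frac Tm\}\sqrt T$ |

Our contributions concern the worst case over convex, Lipschitz and smooth losses.

(1) For inner steps at most $1/(L+\lambda)$, we identify a critical outer step size for each $Q$. Below it we determine the error within a factor $4$. There is no price for inexactness in this range, and the rate increases with $Q$. It follows that (1) does not hold as stated.

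(2) Above the critical step size, however slightly, we construct smooth convex problems on which the algorithm memorizes its data. For $m\ge2$ and $T\gtrsim\log(2n)$, their generalization error matches our upper bound in $m$, $n$ and $T$. This is the main result.

(3) For the inner step $1/(L+\lambda)$, we obtain the dependence on $Q$ in Table 1. We also give a larger, still convergent, inner step for which memorization occurs at $\eta=1/L_\lambda$.

## 2 Related Work

**Algorithm Stability.** Our upper bounds use the stability arguments of [4, 5]. For nonsmooth convex losses, a $\sqrt T$ term is unavoidable in the stability of gradient methods [6] and in the generalization error of gradient descent [7]. We borrow two ideas from that literature. One is a penalty that only unseen samples pay [8]. The other is to store the sample in the iterate and realize prescribed trajectories by a convex loss [9, 10]. Those constructions exploit nonsmoothness, whereas here the smoothness constant is fixed and the step size may be arbitrarily close to the stable range. Exponential sensitivity on smooth convex objectives is known for Nesterov's method [11] and mirror descent [12]. Sensitivity alone does not give a lower bound on generalization error.

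**Meta-Learning.** Within-task terms of order $1/(\lambda n)$ appear in [2, 13]. Stability upper bounds for proximal meta-learning and federated averaging are given in [14, 15], and convergence with inexact proximal steps is studied in [16]. Wang et al. [17] prove lower bounds on the uniform stability of bilevel hyperparameter optimization. Outer steps that move beyond the adapted model are used to accelerate federated learning [18, 19].

**Contractive Updates.** Our threshold recursion is the composition rule of Ogura and Yamada [20] for averaged operators, which is tight for general operators [21]. The quadratic form behind it is a known sufficient test for the contractivity of Runge–Kutta methods [22]. We do not claim these tools. Our contribution is that the resulting condition is necessary for generalization at the smooth rate, together with the exact rate when it fails.

## 3 Preliminaries

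We use the setting of [1]. There are $m$ task distributions $\mathcal P_i$ and independent samples $S_i\sim\mathcal P_i^n$. For a loss $\ell:\mathbb R^d\times\mathcal Z\to\mathbb R_+$, write $\mathcal L_i$ and $\widehat{\mathcal L}_i$ for the population and empirical losses of task $i$.

**Assumption 1.** *Each $\ell(\cdot,z)$ is convex, $G$-Lipschitz and $L$-smooth. Its second and third derivatives are Lipschitz with some finite constants $\rho$ and $\kappa$. Each $\mathcal P_i$ is non-atomic.*

**Assumption 2.** *We have $\lambda\ge0$ and $0<\alpha\le1/(L+\lambda)$.*

The variance assumption of [1] holds automatically with $\sigma=2G$.

### 3.1 The PDF Framework

> **Algorithm 1.** Given $w^0$, for $t=0,\dots,T-1$:
> 1. Draw $i_t$ uniformly from $[m]$ and set $u_0=w^t$.
> 2. For $q=0,\dots,Q-1$, set $u_{q+1}=u_q-\alpha\big(\nabla\widehat{\mathcal L}_{i_t}(u_q)+\lambda(u_q-w^t)\big)$.
> 3. Set $w^{t+1}=w^t-\beta(w^t-u_Q)$.
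>
> Output $w^T$.

Meta-MinibatchProx has $\lambda>0$ and $\beta=\eta\lambda$. Reptile has $\lambda=0$. Put

$$
r=1-\alpha\lambda,\qquad \gamma_q=\alpha r^{Q-1-q},\qquad \tau=\sum_{q<Q}\gamma_q .
$$

Thus $\tau=(1-r^Q)/\lambda$ if $\lambda>0$, and $\tau=\alpha Q$ if $\lambda=0$. If $g_q$ denotes the loss gradient at stage $q$, one outer step from $w$ is

$$
e_0=0,\qquad u_q=w-e_q,\qquad e_{q+1}=re_q+\alpha g_q,\qquad w^+=w-\beta e_Q. \tag{2}
$$

### 3.2 Stability and Generalization

For $\lambda>0$, the meta-losses are

$$
F_i(w)=\min_u\Big\{\mathcal L_i(u)+\tfrac\lambda2\|u-w\|^2\Big\},\qquad
\widehat F_i(w)=\min_u\Big\{\widehat{\mathcal L}_i(u)+\tfrac\lambda2\|u-w\|^2\Big\},
$$

and $F=\frac1m\sum_iF_i$. As in [1], the gap of task $i$ is $F_i(w^T)-\widehat F_i(w^T)$.

For $\lambda=0$ these functions are constant. We then define the gap as $\mathcal L_i(u_Q)-\widehat{\mathcal L}_i(u_Q)$, where $u_Q$ is adapted from $w^T$ on $S_i$.

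In both cases, $\epsilon_{\rm gen}$ is the expected gap averaged over the $m$ tasks. Set $\tau_0=1/\lambda$ in the first case and $\tau_0=\alpha Q$ in the second.

*Definition 1.* The worst-case error $\mathcal E$ is the supremum of $\epsilon_{\rm gen}$ over all dimensions, initial points, losses and distributions satisfying Assumption 1 with the given $G$ and $L$. The constants $\rho$ and $\kappa$, which do not appear in (1), are unrestricted.

*Definition 2.* Under Assumption 2, the critical step sizes are given by

$$
\beta_1=\frac2{\alpha L},\qquad
\frac1{r\beta_{q+1}-1}=\frac1{\beta_q-1}+\frac{\alpha L}{2r-\alpha L}. \tag{3}
$$

They exceed $1$ and strictly decrease in $q$ (Lemma 1). Throughout, we write

$$
\Lambda_T=\min\{1,T/m\}\sqrt T .
$$

## 4 Theoretical Analysis

### 4.1 Generalization bounds below the threshold

**Theorem 1.** *Under Assumptions 1–2, for all $m,n,T,Q\ge1$ and $\beta>0$,*

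$$
G^2\Big(\frac{\tau_0}{2n}+\frac{\beta\tau T}{mn}\Big)\le\mathcal E\le
2G^2\Big(\frac{\tau_0}{n}+\frac{\beta\tau T}{mn}+\tau\sqrt{\beta(\beta-\beta_Q)_+}\;\Lambda_T\Big).
$$

*Remark 1.* For $\lambda>0$ and $\beta\le\beta_Q$, the error is within a factor $2$ of

$$
G^2\Big(\frac1{\lambda n}+\frac{(1-r^Q)\eta T}{mn}\Big).
$$

The lower-bound instance has $F(w^0)=\min F$. Its error does not vanish as $m\to\infty$, and its growth in $T$ does not slow as $Q$ increases. Both facts contradict (1).

Three steps in the proof of (1) account for the difference. It treats $\widehat F_i$ as an average of per-sample envelopes. It omits the term $\sigma\sum_t\eta_t$ of [1, Lemma 13]. It also retains the inner-solver error only at steps that draw the perturbed task.

### 4.2 Generalization bounds above the threshold

**Theorem 2.** *Under Assumptions 1–2, let $\beta>\beta_Q$. For all $m\ge2$, $n\ge1$ and $T\ge C\log(2n)$,*

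$$
\mathcal E=\Theta\Big(\frac1n+\frac T{mn}+\Lambda_T\Big).
$$

*The constant $C$ and the implied constants depend only on $G,L,\lambda,\alpha,\beta,Q$. The instances giving the term $\Lambda_T$ satisfy $\ell(w^0,z)\le C$ for all $z$.*

*Remark 2.* Take $T=m\ge\max\{2,C\log(2n)\}$, so that each task is visited once on average. The worst-case error is $\Theta(1/n)$ at $\beta=\beta_Q$ and $\Theta(\sqrt m)$ at every fixed larger $\beta$. A logarithmic waiting time is necessary, because $\mathcal E=\mathcal O((1+2\beta)^T/n)$ always holds (Appendix B.1).

*Remark 3.* For Reptile, (3) solves to

$$
\beta_Q=1+\frac{2-\alpha L}{\alpha LQ}.
$$

Hence every $\beta\le1$ is safe for all $Q$, while every $\beta>1$ is above the threshold once $Q$ is large enough.

### 4.3 The impact of inner-levels

Let $\lambda>0$ and $\alpha=1/(L+\lambda)$, so that $r=\alpha L=L/(L+\lambda)$ and $\eta L_\lambda=r\beta$. The critical value of $\eta L_\lambda$ is $\chi_Q=r\beta_Q$. By (3),

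$$
\chi_1=2,\qquad \chi_{Q+1}=2-\frac r{\chi_Q},\qquad
\chi_Q\downarrow\chi_\infty=1+\sqrt{\frac\lambda{L+\lambda}}. \tag{4}
$$

**Theorem 3.** *Under Assumption 1, let $\lambda>0$ and $\alpha=1/(L+\lambda)$. All constants below depend only on $G,L,\lambda,\eta$.*

*(i) If $\eta L_\lambda\le\chi_\infty$, then $\mathcal E=\Theta(\frac1n+\frac T{mn})$ for every $Q$.*

*(ii) Let $\chi_\infty<\eta L_\lambda\le2$ and $Q_0=\min\{Q:\chi_Q<\eta L_\lambda\}$. The rate in (i) holds for $Q<Q_0$, and also when $u_Q$ is replaced by the exact proximal point. There are $C_1,C_2>1$ such that, for all $Q\ge Q_0$, $m\ge2$ and $T\ge C\log(2n)$,*

$$
c\Big(\frac1n+\frac T{mn}+\frac{\Lambda_T}{C_1^Q}\Big)\le\mathcal E\le
C\Big(\frac1n+\frac T{mn}+\frac{\Lambda_T}{C_2^Q}\Big).
$$

*Remark 4.* Since $\chi_\infty\to1$ as $\lambda/L\to0$, the condition $\eta\le1/L_\lambda$ of [1] has the best possible absolute constant. The geometric benefit of inner-levels predicted there does occur, but only after the threshold has been crossed. For $T\ge m$, it multiplies $\sqrt T$ and carries no factor $1/m$. At $T=m$, returning to the rate in (i) then takes $Q=\Theta(\log(mn))$.

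*Remark 5.* For $\lambda=L/3$, we have $\chi_1,\dots,\chi_4\approx2,\ 1.625,\ 1.538,\ 1.513$ and $\chi_\infty=1.5$. At $\eta=1.52/L_\lambda$, three inner-levels are safe and a fourth introduces the $\sqrt T$ term. Quadratic losses cannot reveal the underlying instability: by (7) below, their outer update is nonexpansive for every $Q$ when $\eta L_\lambda\le2$.

Theorem 4 of [1] requires only that the inner step size be fixed. The next result shows that linear convergence of the inner-process is not enough to exclude the $\sqrt T$ term.

**Theorem 4.** *Under Assumption 1, let $\lambda=L$, $\eta=1/L_\lambda$ and $\alpha=0.9/L$, so that each inner step contracts by a factor $0.8$. For odd $Q\ge3$, $m\ge2$ and $T\ge C\log(2n)$, we have $\mathcal E\ge c\Lambda_T$, already on instances with $F(w^0)\le C$. The constants depend only on $G,L,Q$.*

## 5 Conclusion

For Meta-MinibatchProx and Reptile on smooth convex losses, with inner steps at most $1/(L+\lambda)$, each additional inner-level narrows the range of safe outer step sizes. Inside that range, inexact adaptation has no worst-case generalization cost. Outside it, with at least two tasks, the algorithm can memorize its data after a logarithmic waiting time.

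Our hard instances use exponentially many dimensions, and their constants $\rho,\kappa$ may grow with $m,n,T$. We have not determined the rates when these quantities are fixed, and the bases $C_1,C_2$ in Theorem 3 are not matched.

# A Useful Lemmas

For a real sequence $\xi$, let $e_q(\xi)$ be given by (2) with $g_q=\xi_q$, and define

$$
\mathcal B_Q(\xi)=2\sum_{q<Q}\alpha r^{Q-1-q}\Big(\frac{\xi_q^2}L+\xi_qe_q(\xi)\Big).
$$

For a sequence of vectors, sum this expression over coordinates.

**Lemma 1.** *Under Assumption 2, $\mathcal B_Q(\xi)\ge\beta_Qe_Q(\xi)^2$, with equality for some $\xi$ satisfying $e_Q(\xi)=1$. The numbers $\beta_Q$ exceed $1$ and strictly decrease.*

*Proof.* For $Q=1$, equality always holds and $\beta_1\ge2$. Put $A=(2r-\alpha L)/(\alpha L)\ge1$. From

$$
\mathcal B_{q+1}=r\mathcal B_q+2\alpha\xi_q^2/L+2\alpha\xi_qe_q
$$

and the induction hypothesis, we get

$$
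r\mathcal B_{q+1}-e_{q+1}^2=r^2(\mathcal B_q-e_q^2)+A(\alpha\xi_q)^2
\ge(\beta_q-1)(re_q)^2+A(\alpha\xi_q)^2 .
$$

Subject to $re_q+\alpha\xi_q=e_{q+1}$, the minimum of the right side is $\big(\frac1{\beta_q-1}+\frac1A\big)^{-1}e_{q+1}^2$. By scaling an optimal sequence of length $q$, equality can be attained throughout. This gives (3) and $r\beta_{q+1}>1$.

The map $\beta_q\mapsto\beta_{q+1}$ is strictly increasing and tends to $\beta_1$ at infinity. Hence $\beta_2<\beta_1$, and strict decrease follows by induction. ∎

**Lemma 2.** *Under Assumptions 1–2, consider two outer steps, and let $\Delta$ denote differences between them. If they use the same sample, then $\|\Delta u_Q\|\le\|\Delta w\|$ and*

$$
\|\Delta w^+\|^2-\|\Delta w\|^2\le\beta^2\|\Delta e_Q\|^2-\beta\mathcal B_Q(\Delta g)\le4\beta(\beta-\beta_Q)_+\tau^2G^2. \tag{5}
$$

*If they start at the same point and their samples differ in one element, then*

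$$
\|\Delta u_Q\|\le2G\tau/n. \tag{6}
$$

*Proof.* Cocoercivity gives $\langle\Delta g_q,\Delta w-\Delta e_q\rangle\ge\|\Delta g_q\|^2/L$. Multiply by $2\gamma_q$ and sum to obtain $2\langle\Delta w,\Delta e_Q\rangle\ge\mathcal B_Q(\Delta g)$. Expanding $\|\Delta w-\beta\Delta e_Q\|^2$ proves the first inequality in (5). The second follows from Lemma 1 and $\|e_Q\|\le G\tau$.

Since $\alpha L\le r$, the map $u\mapsto ru-\alpha\nabla\widehat{\mathcal L}_i(u)$ is $r$-Lipschitz. In the first case this gives $\|\Delta u_{q+1}\|\le r\|\Delta u_q\|+(1-r)\|\Delta w\|$. In the second it gives $\|\Delta u_{q+1}\|\le r\|\Delta u_q\|+2\alpha G/n$. Induction proves the remaining claims. ∎

On the quadratic loss $\frac h2\|u-a\|^2$, the step (2) satisfies $u_q-a=P_q(h)(w-a)$ and $w^+-a=J(h)(w-a)$, where $P_q(0)=1$ and

$$
P_q(h)=\frac{\lambda+h(r-\alpha h)^q}{\lambda+h},\qquad J(h)=1-\beta\big(1-P_Q(h)\big). \tag{7}
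$$

The lower bound uses the following conditions.

- **(U1)** Some $\xi\in\mathbb R^Q$ satisfies $\mathcal B_Q(\xi)<\beta e_Q(\xi)^2$.
- **(U2)** We have $r>0$ and $\alpha(L+\lambda)\le2$. The polynomial $J$ has a smallest positive zero $h_0<L$, and $P_0(h_0),\dots,P_{Q-1}(h_0)$ are positive and distinct.

Under (U2), $|P_q(h)|\le1$ on $[0,L]$, and $J$ takes every value in $[0,1]$ on $[0,h_0]$.

**Lemma 3.** *Assumption 2 and $\beta>\beta_Q$ imply (U1) and (U2).*

*Proof.* Lemma 1 gives (U1). For (U2), let $d_q=1-P_q(L)\in(0,1]$ for $q\ge1$, so that $d_{q+1}=rd_q+\alpha L(1-d_q)$.

We claim that $\beta_qd_q\ge1$. First, $\beta_1d_1=2$. If $d_q=1$, then $\beta_{q+1}d_{q+1}=r\beta_{q+1}>1$. Otherwise, (3) and the induction hypothesis give

$$
\frac1{r\beta_{q+1}-1}\le\frac{d_q}{1-d_q}+\frac{\alpha L}r=\frac{d_{q+1}}{r(1-d_q)}.
$$

Thus $r\beta_{q+1}d_{q+1}\ge d_{q+1}+r(1-d_q)\ge r$, which proves the claim.

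Consequently $J(L)<0<J(0)$, so $h_0\in(0,L)$ exists. Since $0<r-\alpha h_0<1$, the numbers $P_q(h_0)$ are positive and strictly decreasing. ∎

**Lemma 4.** *Assume (U1) and (U2). There are $L_1\in(h_0,L)$, $\theta>1$ and unit vectors $v_+,v_-\in\mathbb R^2$ with the following property. For each sign $b$ and each gain $\vartheta\in\{1,\theta\}$, there are symmetric matrices $0\preceq H_q\preceq L_1I$ such that (2), with $g_q=H_qu_q$, sends $v_{-b}$ to $\vartheta v_b$.*

*Proof.* Let $\mathcal B'_Q$ be the form with $L$ replaced by $L'$. Choose $L'<L$ such that $D:=\beta e_Q(\xi)^2-\mathcal B'_Q(\xi)>0$. For small $t>0$ and $c\in[0,D/\tau]$, set

$$
a_q=\frac{\xi_q}{L'}+e_q(\xi),\qquad n_q=(ta_q,1)^\top,\qquad
H_q=L'\frac{n_qn_q^\top}{\|n_q\|^2}+ct^2I .
$$

Start from $v_-=(1,0)$. Induction on $q$ gives, uniformly in $c$,

$$
\begin{aligned}
u_q&=\big(1+\mathcal O(t^2),\,-te_q(\xi)+\mathcal O(t^3)\big),\\
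g_q&=\big(t^2(a_q\xi_q+c)+\mathcal O(t^4),\;t\xi_q+\mathcal O(t^3)\big).
\end{aligned}
$$

Since $2\sum_q\gamma_qa_q\xi_q=\mathcal B'_Q(\xi)$, we obtain

$$
\|w^+\|^2=1+\beta t^2(D-2c\tau)+\mathcal O(t^4).
$$

Fix $t$ sufficiently small. By continuity, some $c>0$ gives $\|w^+\|=1$. Call this output $v_+$. Then $0\prec H_q\prec LI$ and $u_{Q-1}\ne0$.

A small symmetric perturbation of $H_{Q-1}$ can change $g_{Q-1}$, and hence $w^+$, by any sufficiently small vector. It therefore produces $\theta v_+$ for some $\theta>1$. Conjugating all matrices by the reflection that exchanges $v_-$ and $v_+$ handles the other sign. Finally, choose $L_1<L$ above $h_0$ and all their eigenvalues. ∎

# B Stability and Generalization of PDF

### B.1 Proof of Theorem 1

**Upper bound.** Couple two runs with the same task indices, on datasets that differ in one element of $S_i$. Let $N_i$ be the number of visits to task $i$. Let $K\ge0$ be any uniform upper bound on the left side of (5). Lemma 2 gives

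$$
\|\Delta w^{t+1}\|\le\sqrt{\|\Delta w^t\|^2+K}+\frac{2\beta\tau G}n\mathbf 1\{i_t=i\}.
$$

By induction, $\|\Delta w^T\|\le\sqrt{KT}+2\beta\tau GN_i/n$. The runs coincide if $N_i=0$, so

$$
\mathbb E\|\Delta w^T\|\le\sqrt K\,\Lambda_T+\frac{2\beta\tau GT}{mn}.
$$

For $\lambda>0$, let $\hat u_i$ be the minimizer defining $\widehat F_i(w^T)$. For $\lambda=0$, let it be the adapted point $u_Q$. In both cases the gap is at most $\mathcal L_i(\hat u_i)-\widehat{\mathcal L}_i(\hat u_i)$. Strong convexity in the first case, and Lemma 2 in the second, give

$$
\|\Delta\hat u_i\|\le\|\Delta w^T\|+2G\tau_0/n.
$$

Exchanging each training point with an independent copy shows that $|\mathbb E[\mathcal L_i(\hat u_i)-\widehat{\mathcal L}_i(\hat u_i)]|\le G\,\mathbb E\|\Delta\hat u_i\|$. Therefore

$$
\mathcal E\le2G^2\Big(\frac{\tau_0}n+\frac{\beta\tau T}{mn}\Big)+G\sqrt K\,\Lambda_T. \tag{8}
$$

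Now take $K$ from (5).

For Remark 2, Lemma 2 shows that the outer map is $(1+2\beta)$-Lipschitz. Together with (6), this gives $\|\Delta w^T\|\le G\tau(1+2\beta)^T/n$.

**Lower bound.** Let $d=1$, $w^0=0$, and let $z$ be a uniform sign in every task. Put $\ell(w,z)=\varphi(zw)$, where $\varphi$ is a nonnegative smooth function with the properties in Assumption 1, affine with slope $G$ on $[-R,\infty)$. Take $R$ so large that all iterates and proximal points lie in $(-R,R)$.

If $\bar z_i$ is the mean of $S_i$, then $w^T=-\beta\tau G\sum_t\bar z_{i_t}$. The gap of task $i$ is $-G\bar z_iw^T+G^2\bar z_i^2/(2\lambda)$ for $\lambda>0$, and $-G\bar z_iw^T+G^2\tau\bar z_i^2$ for $\lambda=0$. Since $\mathbb E[\bar z_i\bar z_j]=\mathbf 1\{i=j\}/n$, the lower bound follows. The population loss is even and convex, so $w^0$ is optimal.

Here and below, attaching to $z$ an independent uniform variable that the loss ignores makes the distributions non-atomic. ∎

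### B.2 Upper bounds in Theorem 3

Here $\alpha\le\tau\le1/\lambda$. Theorem 1 therefore proves part (i) and the case $Q<Q_0$, including their lower bounds.

Let $u^*$ be the exact proximal point at $w$, and let $g^*=\nabla\widehat{\mathcal L}_i(u^*)=\lambda(w-u^*)$. Cocoercivity gives

$$
\langle\Delta w,\Delta g^*\rangle\ge(1/L+1/\lambda)\|\Delta g^*\|^2=\|\Delta g^*\|^2/L_\lambda .
$$

The exact update $w-\eta g^*$ is thus nonexpansive for $\eta L_\lambda\le2$. Both halves of B.1 apply to it with $K=0$ and $\tau=1/\lambda$.

For finite $Q$, the inner step is $r$-Lipschitz, so $\|u_q-u^*\|\le r^qG/\lambda$. Hence $g_q=g^*+\mathcal O(r^q)$ and $e_q=g^*/\lambda+\mathcal O(r^q)$, with $\|g^*\|\le G$. Substitute these into the middle expression of (5). Since $\sum_q\gamma_qr^q=\alpha Qr^{Q-1}$ and $\beta\tau=\eta(1-r^Q)$, that expression equals

$$
\eta\Big(\eta-\frac2{L_\lambda}\Big)\|\Delta g^*\|^2+\mathcal O(Qr^Q).
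$$

Thus (8) holds with $K=\mathcal O(Qr^Q)$, and we may take $C_2=r^{-1/4}$. ∎

# C The Lower Bound Above the Threshold

**Proposition 1.** *Assume (U1) and (U2). If $\lambda=0$, also assume Assumption 2. For $m\ge2$ and $T\ge C\log(2n)$, there is an instance satisfying Assumption 1 with $\ell(w^0,z)\le C$ and*

$$
\epsilon_{\rm gen}\ge c\Lambda_T-\mathbf 1\{\lambda=0\}\frac{2G^2\tau}n .
$$

In this appendix, $c,C>0$ may change between occurrences and never depend on $m,n,T$.

We first prescribe the gradients along every possible run. One coordinate records the recent task types, which lets a single loss use different Hessians at different inner stages. These Hessians amplify a code of the data, and the code is repeatedly copied into a memory. We then show that a smooth convex loss has the prescribed gradients, and that unseen samples pay for the memory.

### C.1 The prescribed runs

**Tasks.** Task $i$ is uniform on its own alphabet $\mathcal Z_i$ of $2n$ symbols. Let $\mu_i\in\mathbb R^{\mathcal Z}$ be the empirical measure of $S_i$, where $\mathcal Z=\bigcup_i\mathcal Z_i$.

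Give $\lceil m/2\rceil$ tasks the type $+1$ and the others the type $-1$. Each type is drawn with probability at least $1/3$. Let $b_t$ be the type of $i_t$, with $b_t=+1$ for $t<0$. Step $t$ is a *switch* if $b_t\ne b_{t-1}$, and a *repeat* otherwise.

For an integer $W\ge1$ chosen in Lemma 5, put $\varepsilon=\theta^{-W}$. Let $j_t$ be the number of consecutive switches immediately before step $t$, capped at $W$.

**Codes.** Put $P=P_{Q-1}(h_0)\in(0,1]$. Let $\Pi$ be the finite set of all mixtures $P\mu+(1-P)\mu'$ of two possible empirical measures of task samples.

Start with a space $\mathcal H_0$ and a set $\mathcal Y_0=\{y^{(0)}\}$ containing one unit vector. Given $\mathcal Y_k$, use positive definiteness of the Gaussian kernel to choose a finite-dimensional space $\mathcal H_{k+1}$ and a map $\Phi_{k+1}:\Pi\times\mathcal Y_k\to\mathcal H_{k+1}$ with

$$
\langle\Phi_{k+1}(a),\Phi_{k+1}(a')\rangle=e^{-2\|a-a'\|^2}.
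$$

Let $\mathcal Y_{k+1}$ be its image. All codes are unit vectors, and

$$
\min\{1,2\|a-a'\|^2\}\le\|\Phi_{k+1}(a)-\Phi_{k+1}(a')\|^2\le4\|a-a'\|^2. \tag{9}
$$

Let $\mathcal H$ be the orthogonal sum of $\mathcal H_0,\dots,\mathcal H_T$.

**Parameters.** Write $w=(s,\delta p,\delta Y,\delta x)$, where the scale $\delta\in(0,1]$ is chosen in C.2. The blocks are a clock $s\in\mathbb R$, an input $p\in\mathbb R^{\mathcal Z}$, a register $Y\in\mathbb R^2\otimes\mathcal H$, and a memory $x\in\mathcal H$. Initially,

$$
s^0=1,\qquad p^0=0,\qquad Y^0=\varepsilon v_+\otimes y^{(0)},\qquad x^0=0.
$$

Choose $h_1\in(0,h_0)$ so that $\zeta=J(h_1)$ satisfies

$$
0<4\zeta\le P_q(h_1),\qquad 4\zeta\le|P_q(h_1)-P_{q'}(h_1)|\qquad(q,q'<Q,\ q\ne q'). \tag{10}
$$

By (U2), every $h_1$ sufficiently close to $h_0$ works. For $Q=1$, only the first inequality is imposed.

**Gradients.** At stage $q$ of step $t$, if the inner point is $(s,\delta p,\delta Y,\delta x)$, prescribe

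$$
g_q=\Big(h_1(s-b_t),\ \delta h_0(p-\mu_{i_t}),\ \delta(H_q\otimes I)Y,\ 0\Big). \tag{11}
$$

The $2\times2$ matrices $H_q$ are chosen as follows.

| Step | Matrices $H_q$ |
|---|---|
| switch, $j_t<W$ | Lemma 4 with $b=b_t$ and gain $\theta$ |
| switch, $j_t=W$ | Lemma 4 with $b=b_t$ and gain $1$ |
| repeat, $j_t<W$ | $hI$, for the smallest $h\ge0$ with $J(h)=\theta^{-j_t}$ |
| repeat, $j_t=W$ | $h_0I$ |

Call the last kind of step a *write*. At a write we modify only the last gradient. If $k$ writes have occurred earlier, set

$$
\pi=P\mu_{i_{t-1}}+(1-P)\mu_{i_t},\qquad y^{(k+1)}=\Phi_{k+1}(\pi,y^{(k)}).
$$

Add $\delta\phi$ to the last three blocks of $g_{Q-1}$, where

$$
\phi=-\frac\varepsilon{\alpha\beta}\big(0,\ v_{b_t}\otimes y^{(k+1)},\ y^{(k+1)}\big). \tag{12}
$$

We say that this write *reads* task $i_{t-1}$.

Before step $t\ge1$, if $k$ writes have occurred, then

$$
\begin{aligned}
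s^t&=(1-\zeta)\sum_{l\ge1}\zeta^{l-1}b_{t-l},& p^t&=\mu_{i_{t-1}},\\
Y^t&=\theta^{j_t-W}v_{b_{t-1}}\otimes y^{(k)},& x^t&=\varepsilon\sum_{l=1}^ky^{(l)}.
\end{aligned} \tag{13}
$$

The first two identities follow from $J(h_1)=\zeta$ and $J(h_0)=0$. The other two follow by induction. A switch changes the register's direction and applies the stated gain. A repeat with $j_t<W$ returns its norm to $\varepsilon$. At a write, the curvature $h_0$ erases the register, and the added term $-\alpha\beta\phi$ inserts the new code into both register and memory.

### C.2 Realizing the runs by a smooth convex loss

Fix a type $b$. Consider all datasets, all task sequences, and all stages $q<Q$ of steps of type $b$. They give finitely many *nodes* $(u_a,\bar g_a,f_a)$:

- $u_a$ is the inner point;
- $\bar g_a$ is the prescribed gradient with the term $-\delta h_0\mu_{i_t}$ omitted;
- $f_a=\frac{h_1}2(s-b)^2+\frac{\delta^2}2\big(h_0\|p\|^2+\langle Y,(H_q\otimes I)Y\rangle\big)$.

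We will verify the interpolation inequalities

$$
f_{a'}-f_a-\langle\bar g_a,u_{a'}-u_a\rangle-\frac{\|\bar g_{a'}-\bar g_a\|^2}{2L_1}\ge0. \tag{14}
$$

The left side equals

$$
\frac{h_1}2\Big(1-\frac{h_1}{L_1}\Big)(s_a-s_{a'})^2+\delta^2R(a,a'), \tag{15}
$$

where $R$ is the same expression for the last three blocks at $\delta=1$.

The *window* of a node is $(b_{t-W-1},\dots,b_t)$. Put all nodes with a constant window into one class. Group the remaining nodes by their window and stage. The matrix $H_q$ is the same throughout a class; for a constant window it is zero.

**Lemma 5.** *We have $R(a,a')\ge-C$ for all nodes. If $W$ is a sufficiently large constant, then $R(a,a')\ge0$ within each class.*

*Proof.* The blocks $p,Y$, the gradients and the values are uniformly bounded. The memory block of a gradient lies in a single $\mathcal H_k$, and the component of any memory in $\mathcal H_k$ has norm at most $\varepsilon$. Every term of $R$ is therefore bounded.

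Except at the last stage of a write, the nodes in a class come from one convex quadratic with Hessian at most $L_1I$. For these, $R\ge0$.

At the last stage of a write, the last three blocks are $V=(\pi,Pv_b\otimes y,x)$, where $y\in\mathcal Y_k$. For two such nodes, put $D^2=\|\pi-\pi'\|^2+P^2\|y-y'\|^2$. Then

$$
R\ge\frac{h_0}2D^2-|\langle\phi,V'-V\rangle|-\frac{(h_0D+\|\phi-\phi'\|)^2}{2L_1}.
$$

If $k=k'$, neither $V$ nor $V'$ has a component involving $\mathcal H_{k+1}$. The inner product vanishes, and (9) gives $\|\phi-\phi'\|\le C\varepsilon D$.

If $k\ne k'$, then $D^2\ge2P^2$. Both $\|\phi-\phi'\|$ and $|\langle\phi,V'-V\rangle|$ are at most $C\varepsilon$.

In either case,

$$
R\ge\Big(\frac{h_0}2\Big(1-\frac{h_0}{L_1}\Big)-C\varepsilon\Big)D^2,
$$

with $C$ independent of $W$. Since $h_0<L_1$ and $\varepsilon=\theta^{-W}$, a large constant $W$ makes this nonnegative. ∎

**Lemma 6.** *Nodes in different classes satisfy $|s_a-s_{a'}|\ge\zeta^{W+1}$.*

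*Proof.* Let $\omega_l=\mathbf 1\{b_{t-l}\ne b\}$. By (7) and (13), a node at stage $q$ satisfies

$$
|s_a-b|=2P_q(h_1)(1-\zeta)\sum_{l\ge1}\zeta^{l-1}\omega_l .
$$

If its first nonzero digit has index $l$, this number lies in $2P_q(h_1)\zeta^{l-1}[1-\zeta,1]$. Let $l\le l'$ be these indices for the two nodes, allowing $l'=\infty$. At least one window is nonconstant, so $l\le W+1$. We apply (10), which also gives $\zeta\le1/4$.

- If $l<l'$, the difference is at least $2\zeta^{l-1}((1-\zeta)P_q(h_1)-\zeta)\ge4\zeta^l$.
- If $l=l'$ and $q\ne q'$, it is at least $2\zeta^{l-1}(|P_q(h_1)-P_{q'}(h_1)|-\zeta)\ge6\zeta^l$.
- Otherwise the stages agree and the digits first differ at some $k\le W+1$. The difference is at least $2P_q(h_1)\zeta^{k-1}(1-2\zeta)\ge4\zeta^k$. ∎

By (15) and Lemmas 5–6, all inequalities (14) hold with

$$
\delta^2=c\,h_1(1-h_1/L_1)\,\zeta^{2W+2}. \tag{16}
$$

We now apply the interpolation argument of [23]. Let $\mathcal K$ be the product of $[-2L,2L]$ and a ball of radius $C\delta$ in the last three blocks. Take the ball large enough that $\mathcal K$ contains all $\bar g_a$ and all vectors $c_z=(0,\delta h_0\mathbf 1_z,0,0)$. Define

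$$
\Psi_b^*(g)=\max_a\Big\{\langle g,u_a\rangle-f_a+\frac{\|g-\bar g_a\|^2}{2L_1}\Big\}\quad(g\in\mathcal K),
$$

with value $+\infty$ outside $\mathcal K$. This function is $1/L_1$-strongly convex. Its conjugate $\Psi_b$ is therefore convex and $L_1$-smooth, with gradients in $\mathcal K$.

By (14), node $a$ attains the maximum at $g=\bar g_a$. Hence $u_a\in\partial\Psi_b^*(\bar g_a)$, which gives $\nabla\Psi_b(u_a)=\bar g_a$ and $\Psi_b(u_a)=f_a$.

For each symbol $z$, let $\mathcal C_z$ be the convex hull of all memories occurring in prescribed runs on datasets that contain $z$. Put

$$
\psi_z(x)=\min_{x'}\Big\{\operatorname{dist}(x',\mathcal C_z)+\frac{L-L_1}2\|x-x'\|^2\Big\}.
$$

This function is nonnegative, convex, $1$-Lipschitz and $(L-L_1)$-smooth. It vanishes on $\mathcal C_z$ and is at least $\operatorname{dist}(x,\mathcal C_z)-C$. If $z$ belongs to a task of type $b$, define

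$$
\ell(w,z)=\Psi_b(w)-\langle c_z,w\rangle+\delta^2\psi_z(x)+C. \tag{17}
$$

The loss is convex and $L$-smooth in $w$, and is $G_0$-Lipschitz for a constant $G_0$. It is nonnegative for a suitable additive constant, because $\Psi_b(w)-\langle c_z,w\rangle\ge-\Psi_b^*(c_z)\ge-C$. Since $w^0$ is a node for both types, $\ell(w^0,z)$ is bounded by a constant.

At every inner point where a gradient is evaluated, the memory equals $x^t$. It lies in $\mathcal C_z$ for every training symbol $z$, so $\psi_z$ contributes no gradient. Averaging (17) over $S_{i_t}$ thus gives exactly (11)–(12). By induction, Algorithm 1 follows the prescribed run.

### C.3 The generalization gap

Let $c_0$ be the smallest positive number among $P$ and $1-P$, and put $k_n=\lceil2\log_2(n/c_0)\rceil$.

**Lemma 7.** *Suppose that a write reads task $i$ and is followed by at least $k_n+M$ further writes, where $M\ge1$. Then*

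$$
\operatorname{dist}(x^T,\mathcal C_z)\ge\varepsilon\sqrt M/2\qquad\text{for every }z\in\mathcal Z_i\setminus S_i .
$$

*Proof.* Let it be the $k$-th write, with input $\pi$. Take any run on a dataset containing $z$, with any task sequence, that has a $k$-th write. Let $\pi'$ be the input of that write.

If $\pi'$ has mass on $\mathcal Z_i$, then $\pi'_z\ge c_0/n$, whereas $\pi_z=0$. Otherwise, $\pi$ has a coordinate at least $P/n$ where $\pi'$ vanishes. In both cases $\|\pi-\pi'\|\ge c_0/n$.

Iterating the lower bound in (9) gives

$$
\|y^{(l)}-y'^{(l)}\|^2\ge\min\{1,2^{l-k}c_0^2/n^2\}
$$

whenever $l\ge k$ and both codes exist. Hence $\langle y^{(l)},y'^{(l)}\rangle\le1/2$ for $l\ge k+k_n$.

Consider the unit vector $\nu=M^{-1/2}\sum_{l=k+k_n+1}^{k+k_n+M}y^{(l)}$. We have $\langle\nu,x^T\rangle=\varepsilon\sqrt M$. Every memory $x'$ generating $\mathcal C_z$ has component $0$ or $\varepsilon y'^{(l)}$ in $\mathcal H_l$, so $\langle\nu,x'\rangle\le\varepsilon\sqrt M/2$. This inequality extends to the convex hull. ∎

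*Proof of Proposition 1.* Let $\Gamma_i=\mathcal L_i-\widehat{\mathcal L}_i$. The term $\Psi_b$ cancels in this difference, so $\Gamma_i$ depends only on $(p,x)$ and is $C\delta^2$-Lipschitz in those coordinates. Since $\psi_z(x^T)=0$ on training symbols,

$$
\Gamma_i(w^T)\ge\delta^2\big(\mathbb E_{z\sim\mathcal P_i}\operatorname{dist}(x^T,\mathcal C_z)-C\big).
$$

For $\lambda>0$, the gap is at least $\Gamma_i(u)$, where $u=w^T-\nabla\mathcal L_i(u)/\lambda$ is the population proximal point. For $\lambda=0$, it equals $\Gamma_i(u_Q)$. The last three blocks of every loss gradient have norm at most $C\delta$. In both cases, the coordinates $(p,x)$ of the evaluation point therefore differ from those of $w^T$ by at most $C\tau_0$. Thus

$$
\text{gap}_i\ge\delta^2\big(\mathbb E_{z\sim\mathcal P_i}\operatorname{dist}(x^T,\mathcal C_z)-C\big). \tag{18}
$$

Let $B=\lfloor T/(2W+4)\rfloor$, and take $2B$ consecutive disjoint blocks of $W+2$ steps. Call a block *good* if its first $W+1$ types alternate and its last type repeats. Every good block ends with a write. A block is good with probability at least $3^{-W-2}$. It is good and reads task $i$ with probability at least $3^{-W-1}/m$.

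With probability at least $c\min\{1,T/m\}$, one of the first $B$ blocks is good and reads task $i$. Independently, by Chebyshev's inequality, the next $B$ blocks contain at least $cT$ good blocks with probability at least $1/2$, once $T\ge C$.

When both events occur and $T\ge C\log(2n)$, Lemma 7 applies with $M\ge cT$. At least half of $\mathcal Z_i$ is absent from $S_i$, so the expected distance in (18) is at least $c\sqrt T$. Task $i$ is visited with probability at most $\min\{1,T/m\}$. Therefore

$$
\mathbb E[\text{gap}_i\,\mathbf 1\{N_i>0\}]\ge\delta^2\min\{1,T/m\}(c\sqrt T-C)\ge c\,\delta^2\Lambda_T. \tag{19}
$$

Replace $\ell$ by $\varrho^2\ell(\cdot/\varrho,z)$ and $w^0$ by $\varrho w^0$, with $\varrho=G/G_0$. The loss is now $G$-Lipschitz and still $L$-smooth, and all gaps are multiplied by $\varrho^2$.

Conditional on $N_i=0$, the output is independent of $S_i$. For $\lambda>0$, the conditional expected gap is nonnegative, because $\mathbb E\widehat F_i(w)\le F_i(w)$ for fixed $w$. For $\lambda=0$, it is at least $-2G^2\tau/n$, by (6) and the exchange argument in B.1. Together with (19), this proves the stated inequality.

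Finally, convolve each of the finitely many losses with a smooth probability density of small compact support. This preserves nonnegativity, convexity, $G$ and $L$, and makes the second and third derivatives Lipschitz. As the support shrinks, values and gradients converge uniformly. For fixed $m,n,T$, the iterates and $\epsilon_{\rm gen}$ converge as well. Halving $c$ absorbs the error. ∎

### C.4 Proofs of Theorems 2–4

**Theorem 2.** The upper bound is Theorem 1. By Lemma 3 and Proposition 1, $\mathcal E\ge c\Lambda_T-C/n$. Theorem 1 also gives $\mathcal E\ge c(\frac1n+\frac T{mn})$. A suitable convex combination of these two inequalities proves the lower bound. ∎

**Theorem 3.** It remains to track the dependence of the construction on $Q\ge Q_0$. Note that $Q_0\ge2$, because $\chi_1=2$.

Use the matrices of Lemma 4 for $Q_0$, preceded by $Q-Q_0$ zero matrices. The added stages leave $e_q=0$, so $\theta$, $L_1$ and $v_\pm$ do not depend on $Q$.

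For $h\in(0,L)$, the value $J(h)$ decreases with $Q$ and satisfies $J(h)\ge1-\eta h$. Hence $1/\eta\le h_0(Q)\le h_0(Q_0)<L_1$. Also,

$$
P\ge\frac\lambda{L+\lambda},\qquad 1-P\ge1-P_1(h_0)=\alpha h_0 .
$$

It follows that $W$, $\varepsilon$, $G_0$, a lower bound on $c_0$, and the constants in Lemma 5, (16), (18) and (19) can be chosen independently of $Q$.

Any solution $h_1\in(0,h_0)$ of $J(h_1)=\zeta\le1/4$ satisfies $h_1\ge3/(4\eta)$. For $h\in[3/(4\eta),L_1]$ and $q<Q$,

$$
P_q(h)-P_{q+1}(h)=\alpha h\big(\alpha(L-h)\big)^q\ge e^{-CQ},\qquad P_q(h)\ge\frac\lambda{L+\lambda}.
$$

Thus (10) holds with $\zeta=e^{-C'Q}$ for a sufficiently large $C'$. By (16), $\delta^2\ge cC_1^{-Q}$ for some $C_1>1$. Combining (19) with the lower bound of Theorem 1 completes the proof. ∎

**Theorem 4.** Rescale so that $L=1$. Then $\lambda=1$, $\alpha=0.9$, $r=0.1$ and $\beta=2$.

Take $(\xi_{Q-2},\xi_{Q-1})=(1,-1/2)$, with all other entries zero. Then $\mathcal B_Q(\xi)=-0.18$, so (U1) holds.

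For odd $Q$, (7) gives $J(1)=(-0.8)^Q<0$, so $h_0\in(0,1)$ exists. Put $a=0.1-0.9h_0$. We have $|a|<1$, and $a\ne0$ because $J(1/9)=0.8$. The numbers $P_q(h_0)=(1+h_0a^q)/(1+h_0)$ are therefore positive and distinct. Since $r>0$ and $\alpha(L+\lambda)=1.8$, condition (U2) holds, and Proposition 1 applies. ∎
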